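\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Wr}{\mathsf{Write}}
\newcommand{\Rd}{\mathsf{Read}}
\newcommand{\Data}{\mathsf{Data}}
\newcommand{\Ack}{\mathsf{Ack}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\com}{\mathsf{com}}

\title{Seedless Steganography on Efficient Channels Chosen by the Warden,
from DDH and Proofs of Work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Provably secure stegosystems for general channels rely on a random seed that
is either secret or drawn after the channel is fixed. We ask whether parties
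who share \emph{no randomness at all} can communicate covertly when the warden
designs their channels knowing their protocol. Assume proofs of work, and
decisional Diffie--Hellman (DDH) in a group with dense encodings. For every
$R=\omega(1)$ we construct a protocol with $R$ turns, each polynomially long,
that uses no key, seed or common random string. It has negligible error and is
undetectable by passive polynomial-size wardens on every pair of
history-dependent channels with polynomial-size samplers and a given
inverse-polynomial min-entropy per document. Each party uses only its own
sampler, as a black box. It knows a bound on the size of that sampler and runs
in time polynomial in the bound. We also prove, with no assumption, that this
amount of interaction is necessary. If the min-entropy may fall short of the
document length by $\omega(\log\kappa)$, where $\kappa$ is the security
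parameter, then no black-box protocol with a constant number of turns can send
even one bit. A public random string that the channels can see does not help.
Our security guarantee is for conversations in which both parties run the
protocol, and in the same entropy range this restriction is unavoidable.
\end{abstract}

\section{Introduction}

In Simmons' prisoners' problem~\cite{Sim}, Alice and Bob talk under the eye of
a warden, who punishes them if their conversation looks unusual. Hopper,
Langford and von Ahn~\cite{HLA} describe usual conversation by a
\emph{channel}, which gives the distribution of the next document after each
history. Their stegosystems, and most later ones, draw several documents from
the channel and send one on which an agreed function takes a desired value.
The function must be nearly unbiased on the channel. No fixed function is
unbiased on all channels of a given min-entropy~\cite{SV}, so it is selected
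by a random \emph{seed}.

How much randomness must Alice and Bob share? Following~\cite{KRRS}, Kiayias,
Russell and Shashidhar~\cite{KRS} send $n$ bits using an $n$-bit one-time pad
and an extractor seed of $o(n)$ bits. They show that the seed can be published
if the channel is fixed first. They also remark that it would have to stay
private against a warden who can readapt the channel. The pad can be removed
by the steganographic key exchange of von Ahn and Hopper~\cite{AH}, but a
public seed independent of the channel is still required. The seed is thus the
last piece of shared randomness. Its independence from the channel is hard to
justify when the warden supplies the channel, as the operator of a language
model does.

Horel, Park, Richelson and Vaikuntanathan~\cite{HPRV} drew attention to this
dependence. They give an impossibility result for arbitrary high-entropy
covertext distributions chosen after the protocol. They avoid it by
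restricting the \emph{form} of the covertexts, to ciphertexts of a
semantically secure encryption scheme. More recently, Vaikuntanathan and
Zamir~\cite{VZ} obtained keyless covert conversation from short messages of
constant min-entropy. That is a different difficulty, which we do not address.
To our knowledge, no earlier keyless protocol tolerates general
history-dependent channels that are built against it.

In this paper we restrict only the \emph{cost} of the channels. Each is an
arbitrary polynomial-size circuit with some min-entropy, chosen after the
protocol. A party has oracle access to its own channel, knows a bound on its
size, and may run in time polynomial in that bound. It knows nothing about the
other party's channel. The warden is passive. It knows both circuits and may
use any polynomial amount of computation, far more than either party. We prove
two matching results.
\begin{itemize}
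\item Assuming proofs of work and DDH in a group with dense encodings,
steganography with no shared randomness is possible in any superconstant
number of polynomially long turns (Theorem~\ref{thm:main}).
\item Unconditionally, it is impossible in a constant number of turns once the
min-entropy may be $\omega(\log\kappa)$ below the document length. This holds
even with a public random string, if the channels can see that string
(Theorem~\ref{thm:lower}).
\end{itemize}
The first is a feasibility result, and its polynomials are large. The cost is
paid once, since the message can be a key for a private-key stegosystem.

Bias is not the main obstacle. Bob's channel can \emph{run the protocol
itself}, with coins known to the warden. Alice then faces a decoy that behaves
like Bob, and she is caught if she confides in it. Our lower bound turns any
black-box party into such a decoy, realized as a stateless sampler of almost
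full entropy. An induction on turns then shows that neither party can be the
first to make itself known to the other. The same decoy reads Alice's message
when Bob does not take part (Corollary~\ref{cor:trap}). This is why security
is defined for conversations in which both do.

The construction uses the one advantage that Bob has over his channel: he can
afford more computation. He proves this by solving puzzles derived from his
own text in the current turn, so that Alice's channel, which may be much
stronger, cannot help a decoy. Alice checks the proof under encryption, and
her reply is a random string if the proof is wrong. She does not know how much
work to demand. She therefore begins with a superpolynomial demand and lowers
it until someone answers. Bob answers before any decoy can.

Several ingredients are known. Conditional encryption is due to Aiello, Ishai
and Reingold~\cite{AIR}. Proofs whose verification is hidden come from covert
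computation and authentication~\cite{AHL,CGOS,Jar}, and our check of quadratic
equations follows~\cite{DIO}. Proofs of work have replaced trusted setup in
distributed protocols~\cite{AD}, and outcomputing a source is the idea behind
extractors for samplable distributions~\cite{TV}. The descending schedule and
the induction resemble arguments about fairness~\cite{GHKL,Cle}. The lower
bound borrows sparse pseudorandom supports from Dedi\'c et al.~\cite{DIRR},
and it hides state in outputs as in kleptography~\cite{YY}.

\section{Preliminaries}

The security parameter is $\kappa$, which we take to be sufficiently large.
The parameters of a protocol are polynomially bounded and computable in time
$\poly(\kappa)$. We write $[n]=\{1,\dots,n\}$, and $\circ$ denotes
concatenation. We write $X\approx Y$ if every family of polynomial-size
circuits has negligible advantage in distinguishing $X$ from $Y$. We ignore
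the exponentially small error of sampling rational probabilities with fair
coins.

Adversaries are non-uniform, and we use the following consequence freely. If a
quantity is negligible for every sequence of choices, one for each $\kappa$,
then its maximum over the choices is negligible. Hence so is its average.

\subsection{Assumptions}

The following assumptions are used only for the construction.

\paragraph{DDH with dense encodings.}
A deterministic polynomial-time algorithm maps $1^k$ to a group
$G=\langle g\rangle$ of prime order $p>2^k$ with efficient operations. For
uniform $a,a'\in\Fp$, the triple $(g^a,g^{a'},g^{aa'})$ is indistinguishable
from a uniform element of $G^3$. Elements of $G$ have an efficient randomized
encoding as strings of a fixed length. Every such string decodes efficiently
to an element, and the encoding of a uniform element is $2^{-k}$-close to
uniform.

The quadratic residues modulo a safe prime have such an encoding: choose a
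random sign and add a random multiple of the prime. Elements of $\Fp$ are
encoded by adding a random multiple of $p$. The group is part of the protocol,
and the channels may depend on it.

\paragraph{Proofs of work \cite{DN}.}
There are a polynomial $\mu=\mu(\kappa)$ and deterministic algorithms $\Solve$
and $\Ver$ with the following properties, for difficulties $T<2^\kappa$ and
strings $u,w\in\bits^\mu$.
\begin{enumerate}
\item $\Ver(T,u,w)$ runs in time $\poly(\kappa)$.
\item For every $u$, $\Solve(T,u)$ runs in time $\poly(\kappa,T)$ and returns
a $w$ with $\Ver(T,u,w)=1$.
\item For every sequence $T=T(\kappa)$ and every polynomial-size circuit
family $F$ with $|F|\le T$, the probability that $\Ver(T,u,F(u))=1$ for a
uniform $u$ is negligible.
\end{enumerate}
One candidate is to demand $\kappa$ partial preimages under a hash function
salted with $u$~\cite{Back}. Another is a verifiable delay function with
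public-coin setup~\cite{Wes}.

\subsection{The channel model}

A \emph{document} is an element of $\Sigma=\bits^b$. A conversation has $R$
\emph{turns} of $\lambda$ documents each, and the speakers alternate. It may
be preceded by a \emph{public string}, drawn from an efficiently samplable
distribution that the protocol specifies. A \emph{history} consists of the
public string and the documents sent so far.

A \emph{sampler} for a party is a circuit $S$. It takes a history $h$ at which
that party is to speak, together with uniform coins $\rho$, and outputs a
document $S(h,\rho)$. It has \emph{min-entropy $\delta$} if, for every $h$, no
document has probability above $2^{-\delta}$. As in~\cite{AH,KRS}, a party may
ask an oracle for independent samples after any history it likes.

\begin{definition}
A \emph{setting} of min-entropy $\delta$ is a family $(S_A,s_A,S_B,s_B)$,
indexed by $\kappa$. Here $S_A$ and $S_B$ are samplers of min-entropy $\delta$
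for Alice and Bob, and $s_A\ge|S_A|$ and $s_B\ge|S_B|$ are polynomially
bounded integers.
\end{definition}

The setting, including the polynomial that bounds it, is chosen after the
protocol.

\subsection{Keyless and seedless stegosystems}

\begin{definition}
A \emph{keyless stegosystem} is a pair of interactive probabilistic
polynomial-time algorithms with independent coins. Party $X\in\{A,B\}$
receives $1^\kappa$, $1^{s_X}$, the public string, and an oracle for $S_X$.
Alice also receives $m\in\bits^n$, and Bob produces an output at the end. The
numbers $R$ and $\lambda$ depend only on $\kappa$. The stegosystem is
\emph{seedless} if the public string is empty.
\end{definition}

A party is \emph{active} if it runs its algorithm. It is \emph{innocent} if it
draws each document from its sampler.

\begin{definition}[Correctness]
The stegosystem has \emph{error at most $\epsilon$} for min-entropy $\delta$
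if, in every setting of min-entropy $\delta$, for all large $\kappa$ and every
$m$, Bob outputs $m$ with probability at least $1-\epsilon$ when both parties
are active. It is \emph{correct} if its error is negligible in every such
setting.
\end{definition}

\begin{definition}[Security]
The stegosystem is \emph{secure} for min-entropy $\delta$ if, for every
setting of min-entropy $\delta$ and every sequence of messages, the transcript
of two active parties is indistinguishable from that of two innocent parties.
\end{definition}

The distinguisher is non-uniform. It may therefore know the message, the
samplers, and any trapdoors used to build them.

\subsection{Writing and reading}

Suppose that $\delta\ge1/\poly(\kappa)$. A \emph{block} is a sequence of
$\lceil\kappa/\delta\rceil$ consecutive documents of one speaker. After any
history it has min-entropy at least $\kappa$. Let $\nu\ge\kappa$ be its length
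in bits.

We embed a \emph{packet} $P\in\bits^\ell$ in $\ell$ blocks. Put $K=3\ell^2$,
and let $\mathbb K$ be the smallest field of characteristic two with at least
$\nu K$ elements. A \emph{seed for length $\ell$} is a pair
$\sigma=(\xi,\zeta)\in\mathbb K^2$, so there are only polynomially many seeds.
For a block $c$ let
\[
 f_\sigma(c)=\Big\langle\zeta,\ \sum_{i=0}^{\nu-1}c_i\xi^i\Big\rangle\in\bits
\]
be the hash of~\cite{AGHP}, where the inner product is over $\mathbb F_2$. For
$c\ne c'$,
\begin{equation}\label{eq:bias}
 \Exp_\sigma\big[(-1)^{f_\sigma(c)+f_\sigma(c')}\big]
 =\Pr_\xi\Big[\sum_i(c_i-c'_i)\xi^i=0\Big]\le\frac1K .
\end{equation}

The procedure $\Rd_\sigma$ applies $f_\sigma$ to each of $\ell$ blocks. The
procedure $\Wr_\sigma(P)$ treats the bits $\beta$ of $P$ in order. For each it
draws $K$ independent blocks after the current history. Let $K_\beta$ be the
number of draws with hash $\beta$. With probability $\min(1,2K_\beta/K)$ it
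sends a uniformly chosen one of these draws, and otherwise a uniformly chosen
one of the remaining draws. Exact security from the symmetry of independent
samples is a familiar idea; see for example~\cite{RR}.

\begin{lemma}\label{lem:write}
Fix a sampler of min-entropy $\delta$ and a history. Let
$\ell\le\poly(\kappa)$ and let $P$ be uniform. For every $\sigma$, the text
$\Wr_\sigma(P)$ is distributed exactly as innocent text. For uniform $\sigma$,
we have $\Pr[\Rd_\sigma(\Wr_\sigma(P))=P]\ge1/2$.
\end{lemma}

\begin{proof}
Consider one bit, and fix the draws $c^1,\dots,c^K$. Let the smaller hash
class have $K'\le K/2$ members. It is used with probability
$\frac12\cdot2K'/K=K'/K$. Hence every draw is sent with probability $1/K$,
which proves the first claim.

The bit is written wrongly with probability $1/2-K'/K=|B|/2$, where
$B=K^{-1}\sum_k(-1)^{f_\sigma(c^k)}$. By the first claim the current history
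is independent of $\sigma$, and so are the draws. Two draws coincide with
probability at most $2^{-\kappa}$. Thus \eqref{eq:bias} gives
$\Exp[B^2]\le1/K+2^{-\kappa}+1/K\le\ell^{-2}$. Each bit is therefore wrong
with probability at most $1/(2\ell)$. \qed
\end{proof}

No seed will ever be shared. The writer of a packet picks a seed at random and
the reader guesses it.

\section{The construction}

We first derive puzzles from covertext. We then build a two-turn exchange that
works only if both ends have done enough work. The stegosystem is a schedule
of such exchanges.

\subsection{Puzzles from the covertext}

A \emph{puzzle text} $x=x_1\circ\dots\circ x_\kappa$ consists of $\kappa$
segments of $\mu$ blocks, all within one turn. A \emph{$T$-solution} of $x$ is
a list $(w_{k,\sigma})$ such that
\[
 \Ver\big(T,\Rd_\sigma(x_k),w_{k,\sigma}\big)=1
 \quad\text{for all $k\in[\kappa]$ and all seeds $\sigma$ for length $\mu$.}
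\]
It can be found in time $\poly(\kappa,T)$ and checked in time $\poly(\kappa)$.
A sampler may rig some of these puzzles, but it cannot rig them all.

\begin{lemma}\label{lem:puzzle}
There is a polynomial $W_0$, depending only on $\delta$, $b$, $\mu$ and the
length of the conversation, with the following property. Let $S$ be a
polynomial-size sampler of min-entropy $\delta$, and let $x$ be a puzzle text
drawn from $S$ after any history. Let $F$ be a polynomial-size randomized
circuit with $|F|+W_0|S|\le T<2^\kappa$. Then $F(x)$ is a $T$-solution of $x$
with negligible probability.
\end{lemma}

\begin{proof}
Let $\epsilon$ be this probability. We solve a uniform puzzle $u$ as follows.
Choose $k\in[\kappa]$ uniformly, set $P_k=u$, and choose the other packets
among $P_1,\dots,P_\kappa$ uniformly. Write them one after another with
independent uniform seeds $\sigma_1,\dots,\sigma_\kappa$, obtaining a text
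$x$. Run $F(x)$ and output its entry $w_{k,\sigma_k}$. For a suitable $W_0$
this circuit has size at most $|F|+W_0|S|$.

By Lemma~\ref{lem:write}, $x$ is distributed as innocent text, so $F$ succeeds
with probability $\epsilon$. Each segment reads back correctly with
probability at least $1/2$ given the earlier ones. Hence, except with
probability $2^{-\kappa}$, some segment does. The index $k$ is independent of
the packets, the seeds, $x$ and $F(x)$. So we solve $u$ with probability at
least $(\epsilon-2^{-\kappa})/\kappa$. Fixing the best coins shows that this
is negligible. \qed
\end{proof}

The difficulty of \emph{level} $j$ is $T_j=W\kappa^j$, for
$1\le j\le\log\kappa$. The polynomial $W$ is fixed below.

\subsection{Offers and replies}

Take the group $G$ for the parameter $k=\nu$. Then $p>2^\nu$, so blocks can be
regarded as distinct elements of $\Fp$.

Fix a NAND circuit that takes $(T,x,w)$, with $T$ written in $\kappa$ bits,
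and checks that $w$ is a $T$-solution of $x$. Give each of its $N$ wires a
variable $v_i\in\Fp$. Impose $v_i^2-v_i=0$ for every wire and
$v_k+v_iv_j-1=0$ for every gate with inputs $i,j$ and output $k$. Add linear
equations that fix the inputs $T$ and $x$ and set the output to $1$. Call this
system $\mathcal Q(T,x)$. Its solutions are exactly the wire values of
accepting computations, so each contains a $T$-solution of $x$.

Split each polynomial $Q$ of the system into homogeneous parts $Q_2+Q_1+Q_0$,
and put $\bar Q(z,e)=Q_2(z)+eQ_1(z)+e^2Q_0$. For $r,v\in\Fp^N$,
\begin{equation}\label{eq:line}
 \bar Q(r+ev,e)=e^2Q(v)+e\,Q'(r,v)+Q_2(r),
\end{equation}
where $Q'(r,v)=Q_2(r+v)-Q_2(r)-Q_2(v)+Q_1(r)$.

A \emph{session} involves a \emph{listener} at some level $j$ and a
\emph{sender} at some level $i$. The listener makes an offer within one turn,
and the sender replies within the next. There are three packets. They are
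densely encoded and padded with random bits to a common length $\ell$. Let $D$
be the number of seeds for length $\ell$. Each packet is written with a fresh
uniform seed and read with an independent uniform guess.

\paragraph{The offer.} The listener sends four consecutive pieces of text.
\begin{enumerate}
\item It sends an innocent puzzle text $x$. It then computes a solution $v$ of
$\mathcal Q(T_j,x)$.
\item It picks $r\in\Fp^N$ uniformly and sets $\alpha_Q=Q'(r,v)$ and
$\gamma_Q=Q_2(r)$. Let $y=(v,r,(\alpha_Q,\gamma_Q)_Q)$. For uniform exponents
$a$ and $a_k$, it writes the packet
\[
 \com=\big(g_1,(A_k,B_k)_k\big)
     =\big(g^a,\,(g^{a_k},g^{aa_k+y_k})_k\big).
\]
\item It sends an innocent block $e\in\Fp$.
\item It writes the packet $z=r+ev$.
\end{enumerate}

Any text in the place of an offer, together with two guessed seeds, determines
a tuple $(x,\com,e,z)$. Any $\com$ determines an exponent $a=\log_g g_1$ and a
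vector $y=(v,r,(\alpha_Q,\gamma_Q)_Q)$ through $g^{y_k}=B_k/A_k^a$. Call the
offer, as read, \emph{valid at level $j$} if
\begin{equation}\label{eq:valid}
 z=r+ev\quad\text{and}\quad
 \bar Q(z,e)=e\alpha_Q+\gamma_Q\ \text{ for all }Q\in\mathcal Q(T_j,x).
\end{equation}
By \eqref{eq:line}, an honest offer that is read correctly is valid. Given
$x$, $e$ and $z$, the conditions \eqref{eq:valid} form a known list of
\emph{affine} equations $\Lambda(y)=0$.

\paragraph{The reply.} The sender sends an innocent puzzle text $x'$ and
computes a $T_i$-solution $w'$ of it. It reads the offer. For each affine form
$\Lambda(y)=c_0+\sum_kc_ky_k$ from \eqref{eq:valid}, it computes
$A_\Lambda=\prod_kA_k^{c_k}$ and $B_\Lambda=g^{c_0}\prod_kB_k^{c_k}$. For each
bit $\beta$ of $w'$ it picks fresh uniform exponents $t_0$ and $t_\Lambda$ and
forms
\[
 (A,B)=\Big(g^{t_0}\prod_\Lambda A_\Lambda^{t_\Lambda},\ \
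 g^\beta g_1^{t_0}\prod_\Lambda B_\Lambda^{t_\Lambda}\Big).
\]
It writes all these pairs as one packet. The listener reads the packet and
decrypts each pair as $B/A^a$. It \emph{accepts} if the results have the form
$g^\beta$, with bits $\beta$ that spell a $T_i$-solution of $x'$.

\begin{lemma}\label{lem:cds}
If the offer as read is valid, every pair satisfies $B/A^a=g^\beta$. If it is
not valid, the pairs are uniform in $G^2$ and independent, whatever happened
before.
\end{lemma}

\begin{proof}
We have $B=A^ag^{\beta+\sum_\Lambda t_\Lambda\Lambda(y)}$. Because of $t_0$,
the element $A$ is uniform and independent of the $t_\Lambda$. If some
$\Lambda(y)$ is nonzero, the sum in the exponent is uniform. \qed
\end{proof}

The next lemma says that a small sampler can play neither role.

\begin{lemma}\label{lem:sound}
The polynomial $W$ can be chosen so that the following holds for every
polynomial-size sampler $S$ of min-entropy $\delta$, every preceding history,
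and all guessed seeds.
\begin{enumerate}
\item[(i)] If $|S|\le\kappa^j$, text drawn from $S$ in the place of an offer
is valid at level $j$ with negligible probability.
\item[(ii)] If $|S|\le\kappa^i$, then for every exponent $a$, text drawn from
$S$ in the place of a level-$i$ reply is accepted with negligible probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\epsilon$ be the probability of validity. Given $x$, let $F$ draw the
text of the first packet from $S$. It then draws two independent continuations
and reads them as $(e,z)$ and $(e',z')$. It outputs the part of
$(z-z')/(e-e')$ that belongs to the wires of $w$.

By Jensen's inequality, both continuations are valid with probability at least
$\epsilon^2$. The system $\mathcal Q(T_j,x)$ and the vector $y$ are fixed
before $e$ is drawn, and $e$ has min-entropy $\kappa$. In particular $e=e'$
with probability at most $2^{-\kappa}$. Suppose that $Q(v)\ne0$ for some $Q$.
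By \eqref{eq:line} and \eqref{eq:valid}, validity then forces
\[
 e^2Q(v)+e\big(Q'(r,v)-\alpha_Q\big)+Q_2(r)-\gamma_Q=0 .
\]
This equation has at most two roots, so it holds with probability at most
$2\cdot2^{-\kappa}$. Hence, with probability at least
$\epsilon^2-3\cdot2^{-\kappa}$, the vector $v$ solves the system and equals
$(z-z')/(e-e')$. In that case $F(x)$ is a $T_j$-solution of $x$.

(ii) Given $x'$, let $F$ draw the text of the packet from $S$, read it, and
decrypt it with $a$. Acceptance means that $F(x')$ is a $T_i$-solution of
$x'$.

In both cases $|F|\le W_1|S|$ for a fixed polynomial $W_1$. Take $W=W_0+W_1$
and apply Lemma~\ref{lem:puzzle}. This choice is not circular. Difficulties
are written in $\kappa$ bits, so no length in a session, or in the
conversation defined below, depends on $W$. \qed
\end{proof}

\subsection{A seedless stegosystem}\label{sec:system}

A \emph{link} is a group of $M=\kappa(2D)^3$ sessions with the same listener,
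sender and levels. Every offer and every reply has its own fixed place in the
conversation. A party \emph{listens} on a link by making all $M$ offers, and
\emph{signals} on it by making all $M$ replies. The link \emph{fires} if its
listener listens and accepts at least one reply. Every place that a party does
not use is filled with innocent text.

Let $L=\min(\lfloor R/2\rfloor,\lfloor\log\kappa\rfloor)$. The first $2L$
turns form rounds numbered downwards, $j=L,L-1,\dots,1$. Each round is a turn
of Bob followed by a turn of Alice. Any later turns are innocent, and all
turns are padded with innocent text to a common length. There are two kinds of
links.
\begin{description}
\item[$\Data(j,i,k)$,] for $i,j\in[L]$ and $0\le k\le n$. Bob is the listener,
at level $j$, and Alice is the sender, at level $i$. The offers and replies
lie in round $j$.
\item[$\Ack(j,i)$,] for $i\in[L]$ and $2\le j\le L$. Alice is the listener, at
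level $i$, and Bob is the sender, at level $j$. The offers lie in round $j$
and the replies in round $j-1$.
\end{description}
Alice's level $i^*$ is the least positive integer with $\kappa^{i^*}\ge s_A$.
Bob's level $j^*$ is defined in the same way from $s_B$. A party whose level
exceeds $L$ stays innocent. Otherwise it follows Figure~\ref{fig:protocol},
omitting any instruction that mentions $\Ack(1,\cdot)$.

\begin{figure}[ht]
\centering
\begin{tabular}{|p{0.45\textwidth}|p{0.49\textwidth}|}
\hline
\texttt{PROCEDURE Alice} & \texttt{PROCEDURE Bob}\\
\hline
Input: level $i^*$, bits $m_1,\dots,m_n$.\newline
Set $m_0=1$.\newline
For $j=L,L-1,\dots,1$:\newline
\hspace*{1em}signal on $\Data(j,i^*,k)$\newline
\hspace*{2em}for every $k$ with $m_k=1$;\newline
\hspace*{1em}listen on $\Ack(j,i^*)$;\newline
\hspace*{1em}if it fires, leave the loop.
&
Input: level $j^*$.\newline
Listen on all links $\Data(j^*,i,k)$.\newline
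Let $\hat\imath$ be the largest $i$ for which\newline
\hspace*{1em}$\Data(j^*,i,0)$ fires (if none, give up).\newline
Signal on $\Ack(j^*,\hat\imath)$.\newline
Output $\hat m$, where $\hat m_k=1$ exactly when\newline
\hspace*{1em}$\Data(j^*,\hat\imath,k)$ fires.\\
\hline
\end{tabular}
\caption{The seedless stegosystem. Alice learns whether $\Ack(j,i^*)$ fires
before her turn in round $j-1$.}
\label{fig:protocol}
\end{figure}

\subsection{Security}

Let $R=\omega(1)$, and fix a setting and a message. The levels $i^*$ and $j^*$
are bounded while $L\to\infty$, so $i^*,j^*\le L$.

We first study the \emph{scheduled execution}, in which the parties are told
what to decide. Alice runs her loop for exactly the rounds $L,\dots,j^*$. Bob
listens as prescribed and signals on $\Ack(j^*,i^*)$. It still makes sense to
ask which links fire, but nobody acts on the answer. The \emph{record} of an
execution consists of the transcript, the packets, the writers' seeds and the
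readers' guesses. The \emph{ideal execution} is the scheduled one with every
packet replaced by an independent uniform string. By Lemma~\ref{lem:write},
its transcript is distributed exactly as that of two innocent parties, and is
independent of the guesses.

\begin{lemma}\label{lem:hybrid}
The records of the scheduled and ideal executions are indistinguishable.
\end{lemma}

\begin{proof}
The scheduled record is produced by a polynomial-size circuit that never
decrypts. By DDH and a hybrid argument, $(g^a,(g^{a_k},g^{aa_k})_k)$ is
indistinguishable from a uniform tuple. So we may replace each packet $\com$,
one at a time, by a uniform string. The vector $r$ of that offer then appears
only in $z=r+ev$, and it is independent of $e$ and $v$. So we may replace the
packet $z$ by a uniform string as well. Call the result the intermediate
execution.

The intermediate and ideal executions differ only in their reply packets. By
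Lemma~\ref{lem:cds}, the reply packet to an invalid offer is negligibly close
to uniform given the past. The two executions can therefore be coupled so that
they agree, except with negligible probability, until a party replies to a
valid offer. It suffices to bound the probability of this event in the ideal
execution.

There all text is distributed as innocent text. Alice replies only to offers
in Bob's turns at levels $j\ge j^*$, and $|S_B|\le\kappa^j$ for these levels.
Bob replies only to offers in Alice's turns at level $i^*$, and
$|S_A|\le\kappa^{i^*}$. By Lemma~\ref{lem:sound}(i) and a union bound, the
probability that any of these offers is valid is negligible. \qed
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:fire}
In the scheduled execution, the following hold except with negligible
probability.
\begin{enumerate}
\item[(i)] Every link on which one party listens and the other signals fires.
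\item[(ii)] None of the following links fires: $\Ack(j,i^*)$ with $j>j^*$;
$\Data(j^*,i,k)$ with $i>i^*$; and $\Data(j^*,i^*,k)$ with $m_k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call a packet \emph{delivered} if the reader guesses the writer's seed and
the text reads back correctly under that seed. If all three packets of a
session are delivered, the offer is valid and the listener accepts, by
Lemma~\ref{lem:cds}.

In the ideal execution, Lemma~\ref{lem:write} shows that each packet is
delivered with probability at least $1/(2D)$, given everything about the
earlier packets. The delivery indicators therefore stochastically dominate
independent bits of mean $1/(2D)$. So a link used by both parties has no fully
delivered session with probability at most
$(1-(2D)^{-3})^M\le\exp(-\kappa)$. Delivery can be checked efficiently from
the record. By Lemma~\ref{lem:hybrid}, this probability is also negligible in
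the scheduled execution.

(ii) The sender does not signal on these links. Each reply place is thus
filled from the sender's sampler. For the $\Ack$ links that sampler has size
at most $\kappa^{j^*}\le\kappa^j$. For the $\Data$ links it has size at most
$\kappa^{i^*}$, and the sender's level is at least $i^*$. Condition on
everything before the reply place, including the listener's exponent $a$, and
on the listener's guess. Lemma~\ref{lem:sound}(ii) and a union bound finish
the proof. \qed
\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:main}
Assume DDH with dense encodings and proofs of work. Let $b$, $n$ and
$1/\delta$ be polynomially bounded, and let $R=\omega(1)$. The stegosystem of
Section~\ref{sec:system} is seedless, has $R$ turns of polynomial length, and
is correct and secure for min-entropy $\delta$. Party $X$ runs in time
$\poly(\kappa,s_X)$. Its number of oracle queries is bounded by a polynomial
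in $\kappa$ that does not depend on the setting.
\end{theorem}

\begin{proof}
Run the actual and scheduled executions with the same coins. They agree until
some party makes a decision that departs from the schedule. Suppose that the
conclusions of Lemma~\ref{lem:fire} hold. No link $\Ack(j,i^*)$ with $j>j^*$
fires, so Alice reaches round $j^*$. There $\Data(j^*,i^*,0)$ fires and no
link $\Data(j^*,i,0)$ with $i>i^*$ does, so $\hat\imath=i^*$. The link
$\Data(j^*,i^*,k)$ fires exactly when $m_k=1$, so $\hat m=m$. Finally, if
$j^*>1$ then $\Ack(j^*,i^*)$ fires and Alice leaves her loop.

Thus, except with negligible probability, the two executions coincide and Bob
outputs $m$. Security now follows from Lemma~\ref{lem:hybrid}, since the ideal
transcript is innocent.

Party $X$ solves puzzles only at its own level, whose difficulty is at most
$W\kappa s_X$. All its other work, including its oracle queries, is bounded by
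a fixed polynomial in $\kappa$. \qed
\end{proof}

\subsubsection{Longer messages.}
Let Alice choose $m$ uniformly. By averaging over $m$, the pair consisting of
the transcript and $m$ is indistinguishable from an innocent transcript
together with an independent uniform string. So $m$ can serve as a secret key
that is independent of the channels. After stretching by a pseudorandom
generator, it supplies the pad and the private seed for the stegosystem
of~\cite{KRS}. All later communication runs at the rate of that stegosystem.

\subsubsection{A public bound on the channels.}
Suppose that both samplers are promised to have size at most $\kappa^c$, for a
constant $c$ known to the protocol. Then both parties can use level $c$. Only
the links $\Data(c,c,k)$ are needed, and the same proof gives a stegosystem
with two turns. The next section shows that without such a promise no constant
number of turns is enough.

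\section{Constantly many turns do not suffice}

\begin{theorem}\label{thm:lower}
Let $b-\delta=\omega(\log\kappa)$ and let $R$ be a constant. No keyless
stegosystem with $R$ turns, with or without a public string, is secure and has
error at most $1/3$ for min-entropy $\delta$. This holds already for $n=1$.
\end{theorem}

Throughout this section $b-\delta=\omega(\log\kappa)$, and we fix a secure
keyless stegosystem with error at most $1/3$. Until the proof of the theorem,
$R$ may be any polynomial. The \emph{view} of an active party consists of its
input, its coins, its queries with their answers, and the transcript. We may
assume that a party sends each turn all at once, after making its queries for
that turn.

\paragraph{Pseudorandom functions exist.}
Let both samplers output uniform documents, and take two different messages.
The two transcript distributions are efficiently samplable, and by security
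they are indistinguishable. Given the transcript, the distribution of Bob's
view does not depend on the message, because the parties have independent
coins. Correctness therefore forces the two transcript distributions to have
statistical distance at least $1/3$. Efficiently samplable ensembles that are
statistically far apart and computationally indistinguishable imply
pseudorandom generators~\cite{Gol,HILL}. These give pseudorandom
functions~\cite{GGM}, and efficiently invertible pseudorandom permutations on
any even, polynomially bounded number $d=\omega(\log\kappa)$ of
bits~\cite{LR}.

\paragraph{Admissible settings.}
Fix an even $\eta=\omega(\log\kappa)$ with $2\eta\le b-\delta-1$. Call a
sampler $S$ with $d$ coins \emph{invertible} if some polynomial-size circuit
$\Inv$ satisfies $\Inv(h,S(h,\rho))=\rho$ for all $h$ and $\rho$. Such a
sampler has min-entropy $d$. Let $\Phi$ be a pseudorandom function with
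$\eta$-bit outputs, and define
\[
 S^\Phi(h,\rho')=S\big(h,\ \rho'\circ\Phi(h,\rho')\big),
 \qquad\rho'\in\bits^{d-\eta}.
\]
This sampler has min-entropy $d-\eta$. Its size is at most $|S|+\theta$, for a
fixed polynomial $\theta$. A setting is \emph{$t$-admissible} if each $S_X$ is
invertible, has an even number of coins that is at least $\delta+(t+2)\eta$,
and satisfies $s_X\ge|S_X|+\theta$.

Suppose that a party sends the document $c$ after the history $h$. The
\emph{source} of $c$ is the first query, made before $c$ is sent, that asks
$h$ and is answered by $c$. A view is \emph{orderly} if each of the party's
documents has a source, and the sources occur in the same order as the
documents.

\begin{lemma}\label{lem:orderly}
In a $0$-admissible setting with both parties active, each party's view is
orderly except with negligible probability.
\end{lemma}

\begin{proof}
Replace $S_X$ by $S_X^\Phi$ and keep $s_X$. For each key of $\Phi$ this is a
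setting of min-entropy $\delta$. A warden with $\Inv$ and the key can test
whether every document of $X$ lies in the range of $S_X^\Phi$ after its
history. An innocent party always passes this test. By security, an active
party passes except with negligible probability.

The same is then true when $\Phi$ is a random function. Consider a document
$S_X(h,\rho'\circ\phi)$ that is sent after $h$. If the oracle has already
evaluated $\Phi(h,\rho')$ and the document passes, then it has a source.
Otherwise it passes with probability $2^{-\eta}$. So all documents have
sources except with negligible probability. With a random $\Phi$, the oracle
behaves exactly like $S_X$ unless some $\rho'$ repeats, and this has
negligible probability because $d-\eta\ge\eta$. Hence all documents have
sources in the original setting too.

If two sources are out of order, then the answer to some query had already
appeared inside an earlier query. Each answer is uniform on $2^d$ documents,
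so this also has negligible probability. \qed
\end{proof}

The next lemma builds the decoy. The difficulty is that an active party has
private state and may plan a whole turn in advance. A sampler has no state and
must put fresh entropy into every document. The proof is in
Appendix~\ref{app:decoy}.

\begin{lemma}\label{lem:decoy}
Fix a $0$-admissible setting, a party $X$ and its input, a number $t\le R$,
and a polynomial $q$. Let $S_X$ have $d$ coins. There is a distribution on
pairs $(S',\Rec)$ of polynomial-size circuits, in which $S'$ is always an
invertible sampler with $d-\eta$ coins and $\Rec$ is randomized, such that the
following holds.

Let the other party be innocent, or active with any input. Let $V$ be the view
of the active party $X$ after $t$ turns. Let $V'$ be the output of $\Rec$ on
the first $t$ turns of a conversation in which $X$ is instead innocent, with
sampler $S'$. Then every polynomial-size circuit distinguishes $V$ from $V'$
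with advantage at most
\[
 1/q+\Pr[V\text{ is not orderly}]+\negl(\kappa).
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower}]
Since $R$ is constant, we can choose $\eta$ with $(R+2)\eta\le b-\delta-1$. We
prove the following claim by induction on $t\le R$.
\begin{quote}
In every $t$-admissible setting and for every message, the view of an active
party after $t$ turns with an active partner is indistinguishable from its
view after $t$ turns with an innocent partner.
\end{quote}
For $t=0$ the two views are identically distributed. Assume the claim for
$t-1$. Let $Y$ be the speaker of turn $t$, and let $X$ be the other party.

The view of $Y$ after $t$ turns is computed from its view after $t-1$ turns by
a polynomial-size randomized circuit that contains $S_Y$. Hence the claim
holds for $Y$ after $t$ turns in every \emph{$(t-1)$-admissible} setting. Call
this fact $(*)$. It covers the $t$-admissible settings as well.

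Now consider $X$ in a $t$-admissible setting. Let $V_1$ and $V_0$ be its views
after $t$ turns with $Y$ active and innocent, respectively. By
Lemma~\ref{lem:orderly}, $V_1$ is orderly except with negligible probability.
Since $X$ does not speak in turn $t$, orderliness is an efficiently testable
property of its view after $t-1$ turns. By the induction hypothesis, $V_0$ is
also orderly except with negligible probability.

Fix a polynomial $q$ and take $(S',\Rec)$ from Lemma~\ref{lem:decoy}. Replace
$(S_X,s_X)$ by $(S',|S'|+\theta)$. For every choice of $S'$, the new setting
is $(t-1)$-admissible. Let $\mathcal T_{xy}$ be the first $t$ turns of a
conversation in the new setting. Here $x=1$ if $X$ is active and $x=0$ if it
is innocent, and $y$ describes $Y$ in the same way. Consider the chain
\[
 V_1,\quad\Rec(\mathcal T_{01}),\quad\Rec(\mathcal T_{11}),\quad
 \Rec(\mathcal T_{00}),\quad V_0 .
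\]
By Lemma~\ref{lem:decoy}, the first and last steps each allow advantage at
most $1/q+\negl(\kappa)$. Fact $(*)$ gives
$\mathcal T_{01}\approx\mathcal T_{11}$, because the transcript is part of the
view of $Y$. Security gives $\mathcal T_{11}\approx\mathcal T_{00}$. These two
statements hold for every choice of $(S',\Rec)$, against circuits that may
depend on the choice. So the two middle steps allow only negligible advantage.
The total advantage is at most $2/q+\negl(\kappa)$. Since $q$ was arbitrary,
$V_1\approx V_0$. This proves the claim.

Finally, let both samplers output their $2\lfloor b/2\rfloor$ coins, padded to
$b$ bits. With suitable size bounds this setting is $R$-admissible. For either
message, Bob's final view is indistinguishable from his view with an innocent
Alice, and the latter does not depend on the message. So the probabilities
that he outputs $1$ for $m=0$ and for $m=1$ differ negligibly. Correctness
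requires them to differ by at least $1/3$, a contradiction. \qed
\end{proof}

Each step of the induction enlarges a sampler polynomially, so the argument
stops at a constant number of turns. By Theorem~\ref{thm:main} it must stop
there, if our assumptions hold. A single step, however, applies to protocols
of any length.

\begin{corollary}\label{cor:trap}
Let $b-\delta=\omega(\log\kappa)$. Consider a keyless stegosystem, with any
polynomial number of turns, that is secure and has error at most
$\epsilon\le1/3$ for min-entropy $\delta$. For every polynomial $q$ there are
a setting of min-entropy $\delta$ and a polynomial-size warden with the
following property. If Alice is active with a uniform message and Bob is
innocent, the warden recovers the message from the transcript with probability
at least $1-\epsilon-1/q-\negl(\kappa)$.
\end{corollary}

\begin{proof}
Start from a $0$-admissible setting in which the samplers output their padded
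coins. Apply Lemmas~\ref{lem:orderly} and~\ref{lem:decoy} to Bob, with $t=R$,
and give Bob the sampler $S'$. The warden applies $\Rec$ and computes Bob's
output from the resulting view. This has the stated success probability on
average over $(S',\Rec)$. Fix the best choice. \qed
\end{proof}

We leave open whether Theorem~\ref{thm:main} holds without proofs of work, or
for parties that know no bound on the size of their own samplers.

\appendix

\section{Proof of Lemma~\ref{lem:decoy}}\label{app:decoy}

Write $S=S_X$, and let $Y$ be the other party. Suppose that $X$ makes at most
$\bar\tau$ queries. A \emph{tape} is a tuple
$(\omega,\rho_1,\dots,\rho_{\bar\tau})$. Here $\omega$ is the string of coins
of $X$, and the $\tau$-th query $h'$ is answered by $S(h',\rho_\tau)$. The
real execution uses a uniform tape.

Let $h$ be a history at which $X$ is to speak, or the history at the end of
turn $t$. To \emph{replay} a tape against $h$, run $X$ on the tape and feed it
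the public string and the turns of $Y$ from $h$. When we want the next
document of $X$, the replay runs to the end of the turn that contains that
document. When we want the final view, it runs to the end of turn $t$.

A \emph{checkpoint} for $i$ documents is a tuple
\[
 C=(\omega;\ \tau_1<\dots<\tau_i;\ \rho_1,\dots,\rho_{\tau_i}),
\]
with the convention $\tau_0=0$. Suppose that $h$ contains $i$ documents of
$X$. A tape \emph{fits} $(C,h)$ if it begins with
$(\omega,\rho_1,\dots,\rho_{\tau_i})$ and, in its replay against $h$, the
first $i$ documents of $X$ are those of $h$ and have sources
$\tau_1,\dots,\tau_i$.

\paragraph{Step 1: resampling the tape.}
Consider the following process. It starts from the checkpoint $(\omega)$, with
$\omega$ uniform. Whenever $X$ must speak after a history $h$, the process
draws a uniform tape that fits $(C,h)$. It looks at the next document $c$ in
the replay. If $c$ has a source $\tau_{i+1}>\tau_i$, it sends $c$ and extends
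$C$ by $\tau_{i+1}$ and by the entries of the tape up to that index. Otherwise
it aborts. At the end of turn $t$ it draws one more fitting tape and outputs
the view of the replay.

We claim that the output is distributed as $V$, with views that are not
orderly replaced by an abort. Fix the public string and all the randomness of
$Y$, including that of its sampler. Let $E(C,h)$ be the following event in the
real execution: the first $i$ documents of $X$ have increasing sources, they
give the checkpoint $C$, and the history at the next step of the process is
$h$.

If $Y$, with its fixed randomness, would not respond as it does in $h$, then
$E(C,h)$ is empty. Otherwise induction over the turns shows that $E(C,h)$ is
exactly the set of tapes that fit $(C,h)$. The pair $(C,h)$ also determines
all earlier pairs. So, given everything that the process has revealed, the
real tape is uniform among the fitting tapes. The claim follows by the chain
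rule.

\paragraph{Step 2: finding a fitting tape.}
Modify the process so that at each step it tries $Z$ independent uniform
extensions of $C$. It uses the first one that fits, and aborts if none does.
Let $\varphi(C,h)$ be the fraction of extensions that fit. The additional
probability of aborting at a given step is at most
\begin{equation}\label{eq:abort}
 \sum_{(C,h)}\Pr[E(C,h)]\,\big(1-\varphi(C,h)\big)^Z .
\end{equation}
For $i=0$ every extension fits. Let $i\ge1$, and consider only pairs for which
$E(C,h)$ is nonempty. Then $\Pr[E(C,h)]$ is $\varphi(C,h)$ times the
probability of the prefix $(\omega,\rho_1,\dots,\rho_{\tau_i})$.

\emph{A prefix of length $\tau$ belongs to at most one such pair with
$\tau_i=\tau$.} Indeed, the prefix determines the real execution up to the
answer to the $\tau$-th query. That query is the history before the $i$-th
document, and its answer is that document. This determines all earlier
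documents and their sources. It also determines $h$, which can contain in
addition only a turn of $Y$, whose randomness is fixed.

For each $\tau$, the probabilities of the prefixes of length $\tau$ sum to
one. Moreover $\varphi(1-\varphi)^Z\le1/Z$. So \eqref{eq:abort} is at most
$\bar\tau/Z$. There are at most $R\lambda+1$ steps, and we take
$Z=q\bar\tau(R\lambda+1)$. The modified process then aborts with probability
at most
\begin{equation}\label{eq:total}
 1/q+\Pr[V\text{ is not orderly}].
\end{equation}
It can be coupled with the real execution so that it outputs $V$ whenever it
does not abort.

\paragraph{Step 3: removing the state.}
Let $(\Pi_h)_h$ be pseudorandom permutations of $\bits^d$, one for each
history, with keys derived from $h$ by a pseudorandom function. Identify
triples $(r,k,\tau)$, where $r\in\bits^{d-\eta}$, $0\le k\le Z$ and
$0\le\tau\le\bar\tau$, with distinct $d$-bit strings. This is possible because
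$2^\eta$ is superpolynomial.

The circuits $S'$ and $\Rec$ contain a uniform $\omega$ and a uniform key for
$\Pi$. On the history $h$ and coins $r$, the sampler $S'$ works as follows.
\begin{enumerate}
\item It recovers a checkpoint. Let $c_j$ be the $j$-th document of $X$ in
$h$, for $j\le i$, and let $h_j$ be the history before it. The sampler
computes
\[
 (r_j,k_j,\tau_j)=\Pi_{h_j}^{-1}\big(\Inv(h_j,c_j)\big)
\]
and sets $\rho_\tau=\Pi_{h_j}(r_j,k_j,\tau)$ for $\tau_{j-1}<\tau\le\tau_j$.
\item It performs one step of the modified process. In attempt $k\in[Z]$ it
uses the extension $\rho_\tau=\Pi_h(r,k,\tau)$ for $\tau>\tau_i$.
\item If the recovered data are not a checkpoint, or if the step aborts, it
outputs $S(h,\Pi_h(r,0,0))$.
\end{enumerate}
If the step succeeds in attempt $k$, the document sent is the answer to its
source, namely $S(h,\Pi_h(r,k,\tau_{i+1}))$. So for every $h$ and $r$ the
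output has the form $S(h,\Pi_h(r,\cdot,\cdot))$. Applying $\Inv$ and
$\Pi_h^{-1}$ recovers $r$. Hence $S'$ is an invertible sampler with $d-\eta$
coins. The circuit $\Rec$ recovers the checkpoint in the same way, and then
performs the final step of the process with fresh coins. Both circuits have
polynomial size, and neither depends on $Y$.

Let $X$ be innocent with sampler $S'$. Until the first abort, the checkpoint
recovered from the history is the one that the process would have remembered.
Up to that point the experiment is therefore the modified process, with its
extensions supplied by $\Pi$. In this description $\Pi$ is evaluated only in
the forward direction and at distinct points, since different steps have
different histories. As $d=\omega(\log\kappa)$, these values are
indistinguishable from independent uniform strings.

Consequently, for any polynomial-size test, the probability of finishing
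without an abort and passing the test is within a negligible amount of its
value in Step~2. So is the probability of an abort. Write $\pi$ and $\pi'$ for
these two probabilities in Step~2. The test accepts $V$ with probability in
$[\pi,\pi+\pi']$. It accepts $V'$ with probability in the same interval, up to
a negligible error. The bound \eqref{eq:total} on $\pi'$ completes the proof.
\qed

\end{document}
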